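# Online Repeated Matching with Separable Constraints: The Cost of Multiple Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online allocation problem is studied in which jobs arrive in batches and each batch is matched irrevocably to a set of servers. A job may have a different weight on each server, and each server has its own downward-closed constraint on the jobs it can hold. Online budgeted repeated matching and online generalized assignment are special cases. Suppose that every server, on its own, admits a $c$-competitive algorithm. If these algorithms are deterministic, a greedy rule is $(c+1)$-competitive for the whole system. We show that if they are randomized, and the adversary is oblivious, then the best general guarantee is $c+\Theta(\sqrt{c/\log c})$ as $c$ grows. The upper bound is an efficient black-box reduction for any number of servers. The lower bound uses two servers with specially constructed constraints and holds for every online algorithm.

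## I. Introduction

There are $n$ servers, and at each time step a set of jobs arrives. Job $j$ has weight $w(i,j)$ on server $i$. The new jobs must be matched to servers at once, and unmatched jobs are lost. The jobs that a server collects over time must satisfy a constraint belonging to that server alone. The goal is to maximize the total weight assigned. An algorithm is *$\gamma$-competitive* if, on every input, its expected weight is at least $1/\gamma$ times the offline optimum.

Jalal, Vaze and Bhaskar [1] introduced the case in which each constraint is a budget on the total weight, under the name online budgeted repeated matching (OBRM). They gave a deterministic 3-competitive algorithm for weights at most half the budget, and a randomized 6-competitive algorithm for arbitrary weights. Both combine a simple rule for one server with a greedy matching. They closed by suggesting that the approach should extend to more general online assignment problems.

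This raises a general question: *if each server can be run $c$-competitively on its own, how well can all of them be run together?* The question matters most for randomized algorithms, since many natural constraints admit no good deterministic algorithm even on one server.

**Budgets.** With unrestricted weights, a single budget has no deterministic algorithm with bounded ratio, but it has a 2-competitive randomized one [2], [3].

**Generalized assignment.** Here a job's size may differ from its weight. If the weight per unit size lies in $[1,\theta]$, randomization gives one server a ratio of $O(\log\theta)$ (Example III.2).

**Scheduling and call admission.** A machine that accepts disjoint intervals, or a tree network that accepts disjoint calls, can be handled by classifying requests and choosing a class at random [4], [5].

For deterministic algorithms the answer is that the ratio grows by at most one. One might expect the same for randomized algorithms. We show that this is false, and determine the correct order of the loss.

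### A. Contributions

- We turn $c$-competitive randomized algorithms for the individual servers, $c\ge2$, into a $\big(c+O(\sqrt{c/\log c})\big)$-competitive algorithm for the system (Theorem III.2). The number of servers, the weights and the downward-closed constraints are arbitrary. The reduction runs $O(\sqrt c)$ copies of each given algorithm.
- We show that the additive term is optimal up to a constant factor. For every sufficiently large $c$ there are two servers, each admitting a $c$-competitive randomized algorithm, for which every online algorithm has ratio $c+\Omega(\sqrt{c/\log c})$ (Theorem IV.1). This holds with one job per step, and is not limited to black-box or efficient algorithms.

These results are asymptotic in $c$, and the constraints in the lower bound are not budgets. They do not determine the optimal constant for OBRM itself, where $c=2$.

### B. Related Work and Comparison

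The closest earlier result is due to Awerbuch, Azar, Fiat, Leonardi and Rosén [6]. They offer each job to the servers in a fixed order and obtain ratio $c+1$, also for randomized algorithms, when a job is worth the same on every server. Theorem IV.1 shows that this assumption cannot be dropped.

Offline, the problem is the separable assignment problem. Fleischer, Goemans, Mirrokni and Sviridenko [7] reduce it to the single-bin problem through a linear program. Cohen, Katzir and Raz [8] obtain ratio $c+1$ for generalized assignment by the local ratio method. Both reductions call the single-bin algorithm on *modified* weights. This is generally unavailable online, because the single-server guarantee depends on the weights, for instance on weight being equal to size. Our reduction only withholds jobs.

For budgets with one job per step, Ma, Simchi-Levi and Zhao [9] pass from one server to many at the cost of a factor of two, which gives ratio 4. This is better than what our general bound gives at $c=2$. Our bound applies to every separable constraint, and its multiplicative loss tends to one as $c$ grows.

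Several ingredients have precedents. The deterministic bound $c+1$ is the usual greedy charging argument [1], [10]. Letting a much heavier edge displace a lighter one is standard in streaming matching [11]. The obstacle for randomized algorithms is the difference between oblivious and adaptive inputs [12], and running many copies to conceal random choices is used in adversarially robust streaming [13]. The lower bound uses a form of the Johnson bound from coding theory, and the standard device of geometrically growing rounds with a random stopping time.

## II. Problem Definition

A *system* consists of servers $1,\dots,n$ and a universe of potential jobs, each tied to a time step. An edge $e=(i,j)$ joins server $i$ to job $j$ and has weight $w(e)=w(i,j)>0$. For a set $F$ of edges, let $W(F)=\sum_{e\in F}w(e)$.

Server $i$ has a family $\mathcal F_i$ of *feasible* sets of its edges. The family is closed under taking subsets, and each member contains at most one edge per step. An *allocation* gives every server a feasible set and uses every job at most once. In OBRM, $\mathcal F_i$ consists of the sets with at most one edge per step and weight at most $C_i$.

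An *instance* is a finite set of edges, of which the part $E(t)$ is revealed at step $t$. An online algorithm knows the system but not the instance, and irrevocably picks a matching $M(t)\subseteq E(t)$ at each step. The union of these matchings must be an allocation. The adversary is oblivious: the instance is fixed before any coins are tossed. We write $A^*$ for an optimal allocation and $A_i^*$ for its edges at server $i$.

A *local algorithm* $\mathcal A_i$ is an online algorithm for server $i$ alone. It is $c$-competitive if it is so on every instance consisting of edges of server $i$. The set of edges shown to it in one step is called its *menu*. Logarithms written $\log$ are to base 2.

## III. Algorithms

**Example III.1.** The natural rule gives each job to the heaviest server that wants it, and withholds it from the other servers that want it. Consider two servers, where server 2 takes the first job it can get and no more. Job 1 has weights $(2,1)$ and job 2, which arrives later, has weights $(1,2)$. Suppose that server 1 tosses a coin to decide on job 1, and always wants job 2.

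If server 1 takes job 1, then server 2 is still free, and job 2 is withheld from server 1. Otherwise server 2 takes job 1, and server 1 receives job 2. Thus the input of server 1 depends on its own coin, although the instance is fixed. A guarantee against oblivious adversaries says nothing about such an input.

### A. Deterministic Local Algorithms

This difficulty is absent for deterministic algorithms. We include the standard argument for comparison.

**Theorem III.1.** *If every server has a deterministic $c$-competitive local algorithm, then the system has a deterministic $(c+1)$-competitive algorithm.*

*Proof.* At step $t$, show every local algorithm all its edges in $E(t)$. While two servers pick the same job, delete the lighter of the two edges from its menu, breaking ties arbitrarily. Rewind that local algorithm to the start of the step and show it the smaller menu. The process ends with a matching. Let $A$ be the resulting allocation.

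The largest weight with which a job is picked never decreases during the step. Hence the job of every deleted edge is finally assigned with at least that edge's weight, and the deleted edges of $A^*$ weigh at most $W(A)$. Each local algorithm is $c$-competitive on the sequence of its final menus, so the remaining edges of $A^*$ weigh at most $cW(A)$. ∎

**Remark III.1.** In OBRM with weights at most $C_i/2$, it is 2-competitive to take the heaviest edge whenever the load is at most $C_i/2$. Theorem III.1 then gives the ratio 3 of [1].

### B. Randomized Local Algorithms

To keep the input of a local algorithm independent of its coins, we process the servers in a fixed order. Within a step, a later server may displace an earlier one from a job. The displaced algorithm is not told, and continues as if it had the job.

We also simulate $N$ allocations in parallel, called *worlds*, and output a random one. Each server splits the worlds into groups of a random size and makes a common choice in all worlds of a group. A job is offered to a group only if the average weight that would be displaced is small. For a given edge, this test is costly at essentially one group size. Choosing the size at random therefore saves a logarithmic factor.

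The parameters are an integer $m\ge1$ and a number $\delta\in(0,1)$. Put $H=2^m$ and $N=2H^2$.

---

**Algorithm 1: RandomGroups**

1. Independently for each server $i$, draw $L_i$ uniformly from $\{1,2,4,\dots,H/2\}$. Partition the $N$ worlds uniformly at random into an ordered list of groups of size $L_i$. Start an independent copy $\mathcal A_{i,g}$ of $\mathcal A_i$ for each group $g$.
2. Independently draw a uniformly random world $\omega^*$.
3. At step $t$, set $p_j(\omega)=0$ for each new job $j$ and each world $\omega$. For $i=1,\dots,n$, and for each group $g$ of server $i$ in order, do the following.
   - Show $\mathcal A_{i,g}$ the edges $(i,j)\in E(t)$ that pass both tests
   $$\sum_{\omega\in g}p_j(\omega)\le \delta L_i\,w(i,j), \tag{1}$$
   $$\sum_{\omega=1}^{N}p_j(\omega)\le H\,w(i,j). \tag{2}$$
   - If it picks $(i,j)$, then in each world $\omega\in g$ with $p_j(\omega)<w(i,j)$, make $i$ the holder of $j$ and set $p_j(\omega)=w(i,j)$.
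4. At the end of the step, assign each new job to its holder, if any, in world $\omega^*$.

---

In each world, a server holds a subset of the edges picked by one copy of its local algorithm. The output is therefore an allocation.

Let $V_j$ be the average of $p_j(\omega)$ over all worlds at the end of the step of $j$. The expected output weight is $\mathrm{ALG}=\sum_j\mathbb E[V_j]$. For an edge $(i,j)$, let $\phi_{ij}$ be the fraction of the groups of server $i$ to which it is not shown.

**Theorem III.2.** *If every server has a $c$-competitive randomized local algorithm, then RandomGroups has ratio at most*
$$\frac{c}{1-\delta}+\frac{5}{m\delta}+2^{m+1}. \tag{3}$$
*For $c\ge2$ and suitable $m$ and $\delta$, this is at most*
$$c+9\sqrt{c/\log c}+4c^{1/4}+5,$$
*and at most $8\sqrt c$ copies of each local algorithm are run.*

*Proof.* Each job occurs at most once in $A^*$. Lemmas III.3 and III.4 below therefore give
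$$\frac{c}{1-\delta}\,\mathrm{ALG}\ \ge\ W(A^*)-\Big(\frac5{m\delta}+2H\Big)\mathrm{ALG},$$
which is (3). With $\delta=\sqrt{5/m}\big/\big(\sqrt c+\sqrt{5/m}\big)$, the first two terms of (3) add up to $\big(\sqrt c+\sqrt{5/m}\big)^2$. Take $m=\lceil(\log c)/4\rceil$. Then $2^m\le2c^{1/4}$ and $N\le8\sqrt c$, and the stated bound follows. ∎

**Lemma III.3.**
$$\mathrm{ALG}\ \ge\ \frac{1-\delta}{c}\sum_{(i,j)\in A^*}w(i,j)\big(1-\mathbb E[\phi_{ij}]\big).$$

*Proof.* Condition on all group sizes and partitions. The copies are called in the same order at every step. The menu of a copy depends only on the instance and on the picks of earlier copies. By induction along this order, its entire sequence of menus is a function of the coins of earlier copies.

Conditioned on those coins as well, $\mathcal A_{i,g}$ faces a fixed instance. The edges of $A_i^*$ shown to it form a feasible set. Hence the set $B_{i,g}$ that it picks has expected weight at least $1/c$ times the weight of those edges.

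By (1), a pick of $(i,j)$ raises $\sum_\omega p_j(\omega)$ by at least $(1-\delta)L_iw(i,j)$. Therefore
$$\sum_jV_j\ \ge\ (1-\delta)\sum_i\frac{L_i}{N}\sum_gW(B_{i,g}).$$
Server $i$ has $N/L_i$ groups, so taking expectations proves the lemma. ∎

**Lemma III.4.** *For every edge $(i,j)$ of the instance,*
$$w(i,j)\,\mathbb E[\phi_{ij}]\ \le\ \Big(\frac{5}{m\delta}+2H\Big)\mathbb E[V_j].$$

*Proof.* Write $w=w(i,j)$. We first show that at every moment, and for every $u>0$,
$$\sum_{\omega:\ p_j(\omega)\le u}p_j(\omega)\ \le\ \tfrac32Hu. \tag{4}$$
Consider the most recent pick of $j$ with weight at most $u$. If there is none, the sum is zero. Just after that pick, the sum over all worlds is at most $Hu+Hu/2$, by (2) and because groups have size at most $H/2$. Later picks only replace values by numbers larger than $u$. This proves (4).

*Test (2).* The values $p_j(\omega)$ never decrease. If (2) fails for some group of server $i$, then $NV_j>Hw$, that is, $w<2HV_j$. These failures contribute at most $2H\,\mathbb E[V_j]$ to $w\,\mathbb E[\phi_{ij}]$.

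*Test (1).* Condition on all random choices of servers $1,\dots,i-1$. This fixes the values $p(\omega)=p_j(\omega)$ just before server $i$ is processed. Their average $V$ satisfies $V\le V_j$. The groups of server $i$ are disjoint, so each group applies (1) to these same values.

Given $L_i=L$, each group is a uniformly random set of $L$ worlds. Put $\tau=\delta Lw$. The test can fail in two ways.

First, the group may contain a world with $p(\omega)>\tau/2$. Averaged over $L$, a union bound shows that this has probability at most
$$\frac1{mN}\sum_\omega\ \sum_{L<2p(\omega)/(\delta w)}L\ \le\ \frac{4V}{m\delta w},$$
since $L$ ranges over powers of two.

Second, all values in the group may be at most $\tau/2$ while their sum exceeds $\tau$. Let $q(\omega)=p(\omega)$ if $p(\omega)\le\tau/2$, and $q(\omega)=0$ otherwise. In this case the sum over ordered pairs in the group satisfies
$$\sum_{\omega\ne\omega'\in g}q(\omega)q(\omega')>\tau^2/2 .$$
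Let $\mu$ be the average of $q$ over all worlds. For a random pair of distinct worlds,
$$\mathbb E[q(\omega)q(\omega')]=\frac{N^2\mu^2-\sum_\omega q(\omega)^2}{N(N-1)}\le\mu^2 .$$
We have $\mu\le V$, and (4) gives $\mu\le3\tau/(8H)$. By Markov's inequality, the second case has probability at most
$$\frac{2L^2\mu^2}{\tau^2}\ \le\ \frac{3LV}{4H\delta w}.$$
The $m$ possible values of $L$ add up to less than $H$, so the average of this bound is at most $V/(m\delta w)$.

Thus failures of (1) contribute at most $5\,\mathbb E[V_j]/(m\delta)$ to $w\,\mathbb E[\phi_{ij}]$. ∎

**Example III.2.** Consider online generalized assignment with a matching at each step. Each edge at server $i$ has a size at most $C_i$ and a density, or weight per unit size, in $[1,\theta]$. The sizes at server $i$ may total at most $C_i$.

A local algorithm draws a threshold $\tau\in[1,\theta]$ from the usual logarithmic distribution, $\Pr[\tau\le x]=(1+\ln x)/(1+\ln\theta)$. At each step it passes the edge of largest size, among those of density at least $\tau$, to the two-bin rule of [3]. In expectation, that rule packs at least half the minimum of $C_i$ and the total size passed to it (see [9, Proposition 1]).

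Let $\sigma(x)$ be the total size of the edges of density at least $x$ in an optimal set. The expected weight is at least
$$\frac{\sigma(1)+\int_1^\theta\sigma(x)\,dx}{2(1+\ln\theta)},$$
and the numerator is the optimal weight. Theorem III.2 therefore gives ratio $(2+o(1))\ln\theta$ as $\theta\to\infty$, for any number of servers and with no assumption that jobs are small.

## IV. Lower Bound

**Theorem IV.1.** *There is a constant $\kappa>0$ such that, for every sufficiently large $c$, some system with two servers and at most one job per step has the following properties.*

1. *Each server has a $c$-competitive randomized local algorithm.*
2. *No randomized online algorithm for the system is $\big(c+\kappa\sqrt{c/\log c}\big)$-competitive.*

It suffices to treat integer $c$, since rounding $c$ down only affects the constant $\kappa$. In this section we identify the edges of a server with their jobs, and write $w_i(F)$ for the weight of a job set $F$ on server $i$.

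Each server will earn a bonus by collecting a *certificate*. Alone, it can usually do so even when many jobs are missing. However, any two certificates of different servers overlap substantially. The following lemma is proved in the Appendix.

**Lemma IV.2.** *For every sufficiently large integer $c$, there exist a finite sequence $U$ of jobs with positive integer weights on both servers, positive integers $\Delta\le B$ with $4\mid\Delta$ and $B/\Delta=O(\sqrt{c\log c})$, and for each server a nonempty family of subsets of $U$, called its certificates, such that:*

*(a) On each server $i$, every job weighs at most $B$, and $w_i(U)\le cB$.*

*(b) Every certificate of server 1 shares at least $\Delta$ jobs with every certificate of server 2.*

*(c) Each server $i$ has a randomized online selection rule that, on any subsequence of $U$, selects weight at most $B$. If the missing jobs weigh at most $c\Delta$ on server $i$, then the selected set is a certificate with probability at least $3/4$.*

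### A. The System

Put $\beta=3B$. A *round* consists of the jobs $U$, followed by four sets $G_1,G_2,G_1',G_2'$ of private jobs, in this order. Every job has its own time step. Jobs in $G_i\cup G_i'$ have an edge only to server $i$, of weight 1, and
$$|G_i|=c\big(\beta+\tfrac34\Delta\big)-w_i(U),\qquad |G_i'|=c\beta .$$

A set $F\subseteq U\cup G_i\cup G_i'$ is *ordinary* for server $i$ if at least one of the following holds.

- $w_i(F)\le\beta$.
- $F\subseteq U\cup G_i$, $\;w_i(F\cap U)\le\beta$, and $w_i(F\cup Z)\le\beta+\Delta$ for some certificate $Z$ of server $i$.

The set is *exclusive* if $F\subseteq U\cup G_i$ or $F\subseteq G_i'$.

The system has $R=c^2$ consecutive rounds $h=0,\dots,R-1$. In round $h$, all weights and weight limits are multiplied by $c^h$. A set is feasible for server $i$ if its part in every round is ordinary, or if the entire set is an exclusive set of one round. This family is closed under subsets.

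### B. One Server

**Lemma IV.3.** *Each server has a $c$-competitive randomized local algorithm.*

*Proof.* The algorithm picks an ordinary set in every round. It suffices to show that, in each round, its expected weight is at least $O/c$, where $O$ is the largest weight of an ordinary or exclusive set among the jobs present. We divide all weights by $c^h$.

On $U$, run the rule of Lemma IV.2(c). Accept a job if the rule selects it, or if the weight accepted so far in this round is less than $B$. The accepted weight is at most $3B=\beta$. It is at least the minimum of $B$ and the weight present in $U$, and hence at least $1/c$ times the latter. Afterwards, accept each private job if the set stays ordinary.

If no private job is rejected, the algorithm has at least $1/c$ times all the weight present. If one is rejected, it has weight at least $\beta$, because weights are integers. This settles the case $O\le c\beta$.

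Suppose that $O>c\beta$. Then $O$ is the weight present in $U\cup G_i$, so $O\le c(\beta+3\Delta/4)$ and the missing jobs of $U$ weigh less than $c\Delta$. Moreover, at least $c\beta-cB>\beta+\Delta$ jobs of $G_i$ are present. The algorithm therefore always reaches weight $\beta$. With probability at least $3/4$, its set contains a certificate, and it then reaches $\beta+\Delta$. Its expected weight is at least $\beta+3\Delta/4\ge O/c$. ∎

### C. Two Servers

*Proof of Theorem IV.1.* Part 1 is Lemma IV.3. For part 2, we give a distribution over instances and bound the expected weight of every deterministic algorithm. Averaging extends the bound to randomized algorithms.

In each round, independently choose a uniformly random *owner* $b\in\{1,2\}$. The jobs present in that round are $U$, $G_b$ and $G'_{3-b}$. The instance stops after an independent random round $h^*$, with $\Pr[h^*\ge h]=c^{-h}$ for $0\le h<R$.

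*The optimum.* In round $h^*$, give $U\cup G_b$ to the owner and $G'_{3-b}$ to the other server. Since $\Pr[h^*=h]\ge(1-1/c)c^{-h}$,
$$\mathbb E[W(A^*)]\ \ge\ R(c-1)\big(2\beta+\tfrac34\Delta\big). \tag{5}$$

*Ordinary sets.* Condition on reaching round $h$ and on the earlier rounds, and divide weights by $c^h$. The algorithm assigns disjoint sets $F_1,F_2\subseteq U$ before it learns the owner. Let $d_i$ be the minimum of $w_i(Z\setminus F_i)$ over the certificates $Z$ of server $i$.

A job common to two certificates is missing from at least one of $F_1$ and $F_2$. Hence Lemma IV.2(b) gives $d_1+d_2\ge\Delta$, and so
$$(\Delta-d_1)^++(\Delta-d_2)^+\le\Delta,$$
where $x^+=\max\{x,0\}$.

If the owner's set in this round is ordinary, it weighs at most $\beta+(\Delta-d_b)^+$. An ordinary set of the other server weighs at most $\beta$, since $G_{3-b}$ is absent. The expected weight held in ordinary sets is thus at most $2\beta+\Delta/2$. The scale $c^h$ cancels the probability of reaching the round, so ordinary sets contribute at most $R(2\beta+\Delta/2)$ in total.

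*Other sets.* Consider the run on all $R$ rounds. Let $q_h$ be the probability that a given server's set in round $h$ is not ordinary. A server with such a set holds no job of any other round, so $\sum_hq_h\le1$. Such a set weighs at most $c^{h+1}(\beta+\Delta)$, and the actual instance reaches round $h$ independently with probability $c^{-h}$. Over both servers, these sets contribute at most $2c(\beta+\Delta)\le4R\beta/c$.

Put $\varepsilon=\Delta/\beta=\Omega(1/\sqrt{c\log c})$. For large $c$ we have $4/c\le\varepsilon/8$. By (5), the ratio of every algorithm is at least
$$(c-1)\,\frac{2+3\varepsilon/4}{2+5\varepsilon/8}\ \ge\ (c-1)\Big(1+\frac{\varepsilon}{24}\Big)\ =\ c+\Omega\big(\sqrt{c/\log c}\big).\qquad∎$$

## V. Conclusions

For online repeated matching with arbitrary downward-closed server constraints, passing from one server to many increases a randomized ratio $c$ by $\Theta(\sqrt{c/\log c})$ in the worst case, as $c$ grows. The leading term of any single-server guarantee therefore survives with any number of servers. The additive loss of one, valid for deterministic algorithms and for server-independent weights, fails in general already for two servers. The exact loss for small $c$, and the optimal ratio for OBRM itself, are not settled here.

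## VI. Appendix

### A. A Counting Lemma

The following is a form of the Johnson bound. The density of a subset of $X$ is its size divided by $|X|$.

**Lemma VI.1.** *Let $d\ge2$ and $\eta>0$. Let $X_1,X_2,\dots$ be subsets of a finite set $X$, each of density $1/d$, whose pairwise intersections have density $1/d^2$. If $D\subseteq X$ has density at most $\eta$, then at most $d/\eta^2$ of the sets satisfy $|D\cap X_k|>2\eta|X_k|$.*

*Proof.* Under the uniform measure on $X$, the functions $f_k=\mathbf 1_{X_k}-1/d$ are orthogonal and satisfy $\|f_k\|^2\le1/d$. Each set in question has $\langle\mathbf 1_D,f_k\rangle>\eta/d$. It therefore contributes more than $\eta^2/d$ to the left side of Bessel's inequality
$$\sum_k\frac{\langle\mathbf 1_D,f_k\rangle^2}{\|f_k\|^2}\le\|\mathbf 1_D\|^2\le1.\qquad∎$$

### B. Proof of Lemma IV.2

Each server chooses a random *tag*. On a first group of jobs, the two servers can avoid each other only if one of them records the other's tag in a short *list*. That list then forces it to collide with the other server in a *ladder* of jobs. It can escape a collision only by moving to a level where its weights double, and it cannot escape the top level.

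*Parameters.* Put
$$\ell=\lceil\log c\rceil,\qquad s=\big\lceil\sqrt{c/\ell}\,\big\rceil,\qquad K=\lceil\log(8s\ell)\rceil,$$
$$\lambda=64s\ell,\qquad M=2^{22}(s\ell)^3 .$$
For large $c$ we have $\ell\ge8$, $s\ge2$, $K\le\ell$ and $c\le s^2\ell\le4c$.

A *tag* is an element of $[M]=\{1,\dots,M\}$. A *signature* is a pair $(y,x)$, where $y$ is a tag and $x$ is a set of at most $\lambda$ tags. Let $\Sigma$ be the set of signatures. Put
$$z=8(s\ell)^{2M}s^{|\Sigma|},\qquad \Delta=z/2,\qquad B=2180\,s\ell z .$$
Then $4\mid\Delta$ and $B/\Delta=4360\,s\ell=O(\sqrt{c\log c})$. For a server $i$, write $\bar i=3-i$.

*The jobs.* The sequence $U$ begins with a set $P$ of $(s\ell)^2z$ jobs, each of weight 1 on both servers. Label them by the vectors in $[s\ell]^{\{1,2\}\times[M]}$, using every vector equally often. Let $P(i,y)$ be the set of jobs whose coordinate $(i,y)$ equals 1. These sets are mutually independent and have density $1/(s\ell)$. In particular, $|P(1,y)\cap P(2,y')|=z$ for all tags $y,y'$.

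Next come two ladders, one for each server $i$. Ladder $i$ has $32s\ell$ columns. Each column has one *cell* of $sz$ jobs at each level $k=0,\dots,K-1$, and its cells arrive in increasing order of level. A job at level $k$ of ladder $i$ has weight 1 on server $i$ and weight $2^k$ on server $\bar i$.

Label the jobs of each cell $Q$ by the vectors in $[s]^\Sigma$, using every vector equally often. For a signature $\sigma$, let $Q(\sigma)$ be the set of jobs whose coordinate $\sigma$ equals 1. These sets have size $z$ and are independent within $Q$.

*Proof of (a).* Since $2^K<16s\ell$, every job weighs at most $B$. Also,
$$w_i(U)\le s^2\ell^2z+32s\ell\cdot sz\,(K+2^K)\le545\,s^3\ell^2z\le cB .$$

*The certificates.* Say that $F$ *covers* a set if it contains at least three quarters of it. A set $F\subseteq U$ is a certificate of server $i$ if there are a signature $(y,x)$ and a column $a$ of ladder $i$ such that:

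- **(C1)** $F$ covers $P(i,y)\cap P(\bar i,y')$ for every tag $y'\notin x$.
- **(C2)** Every column of ladder $\bar i$ has a cell $Q$ such that $F$ covers $Q(y,x)$.
- **(C3)** $F$ covers $Q(y',x')$ for every cell $Q$ of column $a$ and every signature $(y',x')$ with $y\in x'$.

The set $U$ is itself a certificate, so both families are nonempty.

*Proof of (b).* Let $F_i$ be a certificate of server $i$, with data $(y_i,x_i,a_i)$. If $y_1\notin x_2$ and $y_2\notin x_1$, then both certificates cover $P(1,y_1)\cap P(2,y_2)$, by (C1).

Otherwise, by symmetry, let $y_1\in x_2$. By (C2), $F_2$ covers $Q(y_2,x_2)$ for some cell $Q$ in column $a_1$ of ladder 1. By (C3), so does $F_1$.

In either case both certificates cover the same set of size $z$. Hence they share at least $z/2=\Delta$ jobs.

*Proof of (c).* Server $i$ draws a tag $y$ and a column $a$ of ladder $i$ uniformly at random, and proceeds as follows.

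1. It selects all present jobs of $P(i,y)$. Let $x$ be the set of tags $y'$ for which the selected jobs do not cover $P(i,y)\cap P(\bar i,y')$. If $|x|>\lambda$, it stops.
2. In ladder $i$, it selects all present jobs of column $a$.
3. In each column of ladder $\bar i$, it selects the present jobs of $Q(y,x)$, cell by cell. It leaves the column after the first cell in which they cover $Q(y,x)$.

It also stops permanently if the next selection would take its weight above $B$. The rule is online and always respects the weight bound.

Fix a set of missing jobs whose weight on server $i$ is at most
$$c\Delta\le s^2\ell z/2. \tag{6}$$
We use three definitions, none of which depends on the server's coins.

- A cell is *damaged* if more than one eighth of it is missing.
- A signature $\sigma$ is *bad* if more than one quarter of $Q(\sigma)$ is missing for some undamaged cell $Q$.
- A tag $y$ is *bad* if more than one eighth of $P(i,y)$ is missing, or if $y$ occurs in a bad signature, either as its tag or in its list.

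By (6), the missing jobs have density at most $1/(2\ell)\le1/16$ in $P$. By Lemma VI.1, at most $256s\ell$ tags are bad for the first reason. There are at most $64s\ell^2$ cells. By the same lemma with $\eta=1/8$, each undamaged cell makes at most $64s$ signatures bad. The number of bad tags is therefore at most
$$256s\ell+2^{12}s^2\ell^2(\lambda+1)\ \le\ 2^{19}(s\ell)^3=M/8 .$$

A damaged cell misses more than $sz/8$ jobs. By (6), at most $4s\ell$ of the $32s\ell$ columns of ladder $i$ contain one. So with probability at least $3/4$, the tag $y$ is not bad and column $a$ has no damaged cell. Assume that this happens, and disregard the weight limit for the moment.

The sets $P(i,y)\cap P(\bar i,y')$ are independent within $P(i,y)$, of which at most one eighth is missing. Lemma VI.1 gives $|x|\le64s\ell=\lambda$, and (C1) holds by the definition of $x$. No signature whose list contains $y$ is bad, so step 2 gives (C3).

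The signature $(y,x)$ is not bad either. Hence step 3 continues past a cell only if that cell is damaged. A damaged cell at the top level of ladder $\bar i$ would have missing weight greater than $2^{K-1}sz/8\ge s^2\ell z/2$, contradicting (6). This gives (C2).

It remains to check that the weight limit is never reached. Steps 1 and 2 select weight at most $s\ell z$ each. Level 0 in step 3 contributes at most $32s\ell z$. A visit to a cell at level $k+1$ contributes at most $2^{k+1}z$, and occurs only if the cell below it has missing weight greater than $2^ksz/8$. These visits therefore contribute at most $16/s$ times the missing weight, which is at most $8s\ell z$ by (6). The total is at most $42s\ell z\le B$, so the selected set is a certificate. ∎
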